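# Finding Counterfactual Explanations of the Shapley Value with Sublinearly Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of the Shapley value, introduced by Si and Pei, is a set of data entries whose transfer from owner $A$ to owner $B$ reverses their ranking. Their methods either enumerate subsets or have no size guarantee, and both need many model trainings. For randomly sampled data and arbitrary monotone utilities, we determine how large an explanation has to be and, up to logarithmic factors, how many comparisons of the two owners are needed to find one.

Suppose the owners hold $n$ entries and ties are not overwhelmingly likely. Then $\kappa+O(\sqrt n)$ transfers suffice, where $\kappa$ is a total variation imbalance between the owners, and both terms are necessary. If the owners sample from the same distribution, or from known ones, our algorithm Pivot-Exp finds such an explanation with $O(\sqrt n\log n)$ comparisons, and $\Omega(\sqrt n)$ are necessary. If the distributions are unknown, our algorithm Count-Exp finds an explanation of size $O(\kappa+\sqrt n)$ with $\tilde O(n)$ comparisons, and $\tilde\Omega(n)$ are necessary. Both results extend to trade-offs between size and comparisons.

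## 1 Introduction

In a data market, several owners pool their data to train a model, and the revenue is often divided according to the Shapley value [2, 3]. An owner who is paid less than another will want to know why.

Si and Pei [1] proposed to answer with a **counterfactual explanation**, a small set of entries of the leading owner whose transfer puts the other owner ahead. They proved that finding a smallest one is NP-hard and designed a greedy heuristic, SV-Exp. It scores every remaining entry before each transfer, and each score requires model training. They identify this cost as the main limitation of their work. This leaves a basic question: **how small an explanation can be guaranteed, and how many evaluations does it take to find it?**

Consider two hospitals that hold $n$ records in total, in equal shares, drawn from the same population. One of them has the larger Shapley value. The utility is a black box, and it may respond only to large combinations of records, so that no single transfer has any visible effect. It seems that any method must at least try every record. We show that monotonicity, the one assumption made in [1], is enough to avoid this. About $\sqrt n$ transfers reverse the ranking, and about $\sqrt n\log n$ comparisons find them.

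In general, the answer depends on the **imbalance** $\kappa$. It is the expected number of transfers needed to give $B$ at least an even chance of holding each entry. An explanation of size $\kappa+O(\sqrt n)$ exists (Theorem 1). Our main results, in Table 1, give the cost of finding one.

**Table 1.** Comparisons needed for arbitrary monotone utilities. The failure probability is a small constant, the tie probability is bounded away from 1, and $L$ is at most a small constant times $n$.

| Knowledge of the sampling | Size | Upper bound | Lower bound |
|---|---|---|---|
| Same distribution, or known distributions | $\kappa+L$, for $L\ge C\sqrt n$ | $O(\frac nL\log\frac nL)$ (Theorem 3) | $\Omega(\frac nL)$ (Theorem 5) |
| Only a bound $k\ge\max(\kappa,1)$ | $L$, for $L\ge C(k+\sqrt n)$ | $O(\frac{nk}L\log^2n)$ (Theorem 4) | $\Omega(\frac{nk}{L\log n})$ if $k\ge\sqrt n\ln n$ (Theorem 6) |

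For example, if an extra $\epsilon n$ transfers are allowed, the number of comparisons in the first row does not depend on $n$. Comparisons need not be exact. If the typical lead is $\gamma$, each one can be replaced by $O(\gamma^{-2})$ utility evaluations, for any number of owners (Corollary 1).

The main idea is to sample useful entries without estimating the value of any entry. We reveal the true allocation gradually and fill in the unrevealed part at random. From time to time we add random entries to $B$ until it leads, locate the decisive entry by bisection, and transfer it. Each entry is decisive with probability exactly proportional to its influence. We prove that the gain from these occasional transfers covers the risk of all the revelations.

Section 2 sets up the problem and bounds the size of explanations. Section 3 gives the algorithms, and Section 4 the lower bounds. Sections 5 to 7 discuss related work, limitations and extensions, and conclude.

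## 2 Problem Formulation and the Size of Explanations

Let $\mathbb O$ be a set of $N$ data owners, each identified with its set of entries. The utility $U$ of a coalition depends on the union of its data and is **monotone** under inclusion. Write $\psi$ for the Shapley value. An owner remains a player even if its dataset becomes empty.

Fix $A,B\in\mathbb O$. We leave the common entries $I=A\cap B$ in place. The **pool** is $P=A\,\triangle\,B$, and $n=|P|$. An **allocation** $Y\subseteq P$ gives $I\cup Y$ to $B$ and $I\cup(P\setminus Y)$ to $A$. Let $g(Y)$ be the resulting value of $\psi(B)-\psi(A)$.

The actual allocation is $X=B\setminus A$. An **explanation** is a set $\Delta\subseteq P\setminus X$ with $g(X\cup\Delta)>0$, and $\mathrm{opt}(X)$ is the least size of one. A **comparison** reports whether $g(Y)>0$ for a chosen $Y$.

**Lemma 1 (Monotonicity and Antisymmetry).** *Draw a size uniformly from $\{0,\dots,N-2\}$, then a uniform coalition of that size from $\mathbb O\setminus\{A,B\}$, and let $S$ be its data. Then*
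$$g(Y)=\mathbb E_S\big[U(S\cup I\cup Y)-U(S\cup I\cup(P\setminus Y))\big].\tag{1}$$
*In particular, $g$ is nondecreasing and $g(P\setminus Y)=-g(Y)$.*

*Proof.* The differential Shapley formula [1, Theorem 2], which follows [3], gives this utility difference the weight $1/\big((j+1)\binom{N-1}{j+1}\big)$ for each coalition of size $j$. That weight equals $1/\big((N-1)\binom{N-2}{j}\big)$. ∎

A **fair split** is a uniformly random subset $Z\subseteq P$. By Lemma 1,
$$\Pr[g(Z)>0]=\tfrac12\big(1-\Pr[g(Z)=0]\big).$$
Let $p>0$ be a known lower bound on this probability. If there are no ties, we can take $p=1/2$ for every utility. For a failure probability $\eta\in(0,1)$, put
$$\lambda=\ln\frac{2}{p\eta}.$$

We hold the pool, the common entries, the other owners and the utility fixed, and they may be arbitrary. Only $X$ is random. Put $\nu_i=\Pr[i\in X]$, and define the imbalance
$$\kappa=\sum_{i\in P}\big(\tfrac12-\nu_i\big)_+ .$$
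We consider two models.

* **Exchangeable.** $X$ is a uniform subset of a given size. This is the conditional law of $X$ when $A$ and $B$ are independent uniform samples from one table, as in the uniform-sampling experiments of [1]. Here $\kappa=(|A|-|B|)_+/2$, and $\nu$ can be read off from $|X|$.
* **Independent.** The events $\{i\in X\}$ are independent. For example, let each record go to $A$ or $B$ by a fair coin and take a value drawn from that owner's distribution, $\mathcal D_A$ or $\mathcal D_B$. Given the values $z_i$, we have $\nu_i=\mathcal D_B(z_i)/(\mathcal D_A(z_i)+\mathcal D_B(z_i))$. Hence $\mathbb E\kappa=\frac n4\,d_{\rm TV}(\mathcal D_A,\mathcal D_B)$.

An algorithm is **$(L,\eta)$-successful** if, for every $X$ outside a set of probability at most $\eta$, it returns an explanation of size at most $L$ with probability at least $2/3$. Our lower bounds hold even if this is required only when $A$ leads. Throughout, $C$ is a sufficiently large absolute constant.

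**Lemma 2 (Balancing).** *In either model, given $X$ and $\nu$, one can draw a set $X'$ that is distributed as a fair split and satisfies $\Pr[\,|X'\setminus X|>\kappa+t\,]\le e^{-2t^2/n}$ for all $t\geq0$.*

*Proof.* In the independent model, start from $X$. If $\nu_i<1/2$ and $i\notin X$, add $i$ with probability $(1/2-\nu_i)/(1-\nu_i)$. If $\nu_i\ge1/2$ and $i\in X$, keep $i$ with probability $1/(2\nu_i)$. Then $X'$ is uniform, and $|X'\setminus X|$ is a sum of independent bits with mean $\kappa$.

In the exchangeable model, draw $b\sim\mathrm{Bin}(n,1/2)$. Let $X'$ be a uniform subset or superset of $X$ of size $b$. Then $X'$ is uniform, and $|X'\setminus X|\le\kappa+(b-n/2)_+$.

Hoeffding's inequality finishes both cases. ∎

**Theorem 1 (Size).** *In either model, $\mathrm{opt}(X)\le\kappa+3\sqrt{n\lambda}$ with probability at least $1-\eta$. For every $\nu$ with $\kappa>0$, some two-owner monotone utility with $p\ge1/4$ has $\mathbb E\,\mathrm{opt}(X)\ge\kappa$.*

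*Proof.* By monotonicity, $\mathrm{opt}(X)\le|X'\setminus X|+\mathrm{opt}(X')$, and changing one entry changes $\mathrm{opt}$ by at most 1. McDiarmid's inequality [4] therefore bounds each tail of $\mathrm{opt}(X')$ at distance $t$ from its mean by $e^{-2t^2/n}$. Since $\Pr[\mathrm{opt}(X')=0]\ge p$, the lower tail gives $\mathbb E\,\mathrm{opt}(X')\le\sqrt{n\lambda}$. Now apply the upper tail and Lemma 2, each with $t=\sqrt{n\lambda}$.

For the second claim, let $K=\{i:\nu_i<1/2\}$ and $U(Y)=|Y\cap K|$. A fair split is tied with probability at most $1/2$. Moreover, $\mathrm{opt}(X)\ge|K|/2-|X\cap K|$, and the right side has mean $\kappa$. ∎

A case study in [1] suggests that large explanations reveal differences between distributions. Theorem 1 proves a version of this for smallest explanations. If $\mathrm{opt}(X)$ exceeds $(|A|-|B|)_+/2+3\sqrt{n\lambda}$, then exchangeability can be rejected at level $\eta$.

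The greedy rule of SV-Exp, which transfers the entry $i$ maximizing $g(X\cup\{i\})$, does not attain Theorem 1 even with exact scores. Take two owners, a set $H$ of three entries, and
$$U(Y)=\mathbf 1[\,|Y\cap H|\ge2\,]+\frac{|Y\setminus H|}{2n}.$$
A fair split gives all of $H$ to $A$ with probability $1/8$, and then $\mathrm{opt}(X)=2$. The greedy rule first transfers all of the roughly $n/2$ entries of $A\setminus H$.

## 3 Pivot-Based Methods

### 3.1 Testing the Differential Shapley Value

To treat exact and sampled comparisons together, we define a **test** to be a random nondecreasing function $\varphi:2^P\to\{0,1\}$. An algorithm may draw independent copies of $\varphi$. A **query** evaluates one copy at one allocation.

Let $f=\mathbb E\varphi$. We assume that $\mathbb Ef(Z)\ge p$ for a fair split $Z$. Exact comparisons are the case $\varphi=f=\mathbf 1[g>0]$. Section 3.6 uses a test built from sampled coalitions.

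### 3.2 The Framework

Both algorithms have an integer parameter $s$ and a real parameter $\beta>0$. Put $\theta=\beta/(1+\beta)$. A run keeps a set $V$ of **open** entries and a set $G$ of entries committed to $B$. Initially $V=P$ and $G=\emptyset$. There are two operations.

* **Closing** removes a uniformly random $i$ from $V$, and adds it to $G$ if $i\in X$. It makes no query.
* **Granting** an entry $i\in V$ adds it to $G$. The entry stays in $V$.

The run reads $X$ only through closings. It stops when $|V|=2s$ and proposes $Y=G\cup V$. Thus $Y\supseteq X$, and $Y\setminus X$ consists of granted entries and at most $2s$ others. The proposal is **accepted** if a fresh test has $\varphi(Y)=1$.

The entries to be granted come from **trials**. A trial draws four independent objects:

* a test $\varphi$;
* a uniform subset $Z\subseteq V$;
* a uniform sequence $v_1,\dots,v_s$ of distinct entries of $V$;
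* a length $\ell\in\{0,\dots,s\}$ with $\Pr[\ell\ge j]=\theta^j$ for $0\le j\le s$.

Put $Y_j=G\cup Z\cup\{v_1,\dots,v_j\}$. The trial is a **hit** if $\varphi(Y_\ell)=1$. Its **pivot** is the entry $v_j$ with $1\le j\le\ell$, $\varphi(Y_{j-1})=0$ and $\varphi(Y_j)=1$, if there is one. By monotonicity, the pivot is unique and can be found by bisection.

### 3.3 The Smoothed Power of a Data Entry

Let $Z$ be a uniform subset of $V$, and let $W_j$ be an independent uniform $j$-subset of $V$. Define
$$F_j(V,G)=\mathbb Ef(G\cup Z\cup W_j),\qquad \Phi(V,G)=\sum_{j=0}^{s-1}(1-\theta)\theta^jF_j(V,G).$$
By monotonicity, the initial and final values in a run satisfy
$$\Phi_{\rm start}\ge(1-\theta^s)p,\qquad\Phi_{\rm end}\le f(Y).\tag{2}$$

For $i\in V$, write $\Phi_i^0=\Phi(V-i,G)$ and $\Phi_i^1=\Phi(V-i,G+i)$. The **smoothed power** of $i$ is $a_i=\Phi_i^1-\Phi_i^0\ge0$. These quantities appear only in the analysis.

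**Lemma 3 (Pivots Sample Power).** *Let $m=|V|>2s$ and $\Phi=\Phi(V,G)$.*

1. *$\Phi=\frac1m\sum_{i\in V}\frac12(\Phi_i^0+\Phi_i^1)$, and $\Phi\le\Phi_i^1$ for every $i\in V$.*
2. *Granting $i$ increases $\Phi$ by at least $a_i/4$.*
3. *A trial has pivot $i$ with probability $\pi_i=\beta a_i/(2m)$. It is a hit with probability at most $\Phi+\theta^s$.*

*Proof.* Put $a_{ij}=F_j(V-i,G+i)-F_j(V-i,G)$, so that $a_i=\sum_{j<s}(1-\theta)\theta^ja_{ij}$.

(1) We can generate $W_j$ by choosing $i\in V$ uniformly and then a uniform $j$-subset of $V-i$. Since $i\in Z$ with probability $1/2$, the identity holds for each $F_j$.

For the inequality, fix $i$. If $i\in W_j$, replace it by a uniform element of $V\setminus W_j$. The result $W_j'$ is a uniform $j$-subset of $V-i$, and $G\cup Z\cup W_j\subseteq(G+i)\cup(Z-i)\cup W_j'$.

(2) Granting $i$ matters only if $i\notin Z\cup W_j$. Conditioning on that event shows that $F_j$ increases by $\frac12(1-j/m)a_{ij}\ge a_{ij}/4$.

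(3) For $i$ to be the pivot at position $j+1$, we need $\ell\ge j+1$, $v_{j+1}=i$ and $i\notin Z$. These events have joint probability $\theta^{j+1}/(2m)$. Given them, $Z$ is a uniform subset of $V-i$, and $\{v_1,\dots,v_j\}$ is an independent uniform $j$-subset of $V-i$. So $\varphi$ changes from 0 to 1 with probability $a_{ij}$. Sum over $j<s$, using $\theta^{j+1}=\beta(1-\theta)\theta^j$.

Finally, the probability of a hit is $\Phi+\theta^sF_s(V,G)$. ∎

### 3.4 The Pivot-Exp Algorithm

Assume $34\sqrt{n\lambda}\le s\le n/2$, and set
$$\beta=\frac{s}{12\ln(2/p)},\qquad\rho=\frac{96\lambda}{s},\qquad T=\lceil12\rho n\rceil,\qquad R=\Big\lceil\frac{64}{p^2}\Big\rceil .$$

> **Algorithm 1: One run of Pivot-Exp**
>
> While $|V|>2s$, make a *probe* with probability $\rho$, and otherwise close an entry. Then propose $Y=G\cup V$.
>
> A probe works as follows.
>
> 1. Perform trials until the first hit, stopping after at most $R$ trials.
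> 2. If there is a hit, cut its sequence $v_1,\dots,v_s$ into at most $T$ consecutive blocks of length at most $\lceil s/T\rceil$. Using that trial's test, find by bisection the first block whose last index $j$ has $\varphi(Y_j)=1$. Grant the whole block.
>
> Abort if more than $T$ probes are requested.

**Theorem 2 (One Run).** *A run makes at most $T(R+\lceil\log_2T\rceil)+1$ queries, and its proposal satisfies $|Y\setminus X|\le4s$. For all but an $\eta$ fraction of the sets $X\subseteq P$, it ends in acceptance with probability at least $p^2/4$.*

*Proof.* The query bound is immediate. The assumption on $s$ gives $T\le1153\,n\lambda/s\le s$, as well as $\rho<1$ and $\beta\ge1$. Hence
$$|Y\setminus X|\le2s+T\lceil s/T\rceil\le4s,\qquad \theta^s\le e^{-s/(2\beta)}=(p/2)^6\le p^2/64.$$

An abort requires more than $T$ probes among the first $n+T$ steps. The expected number of these is at most $2\rho n\le T/6$. By the Chernoff bound, for every $X$ the abort probability is at most $2^{-T}\le p^2/64$. We analyze the run without aborts and subtract this probability at the end.

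Let $X$ be a fair split, and let $E$ be any family of allocations with $\Pr[X\in E]\ge\eta$. Let $M$ be the conditional probability of $X\in E$ given the history of the run. Given that history, $X\cap V$ is a uniform subset of $V$. Probes do not change $M$. Put
$$\delta=\frac{p^2}{32},\qquad\varepsilon=\frac{\ln(2/p)}{\lambda}\in(0,1].$$
We claim that
$$(\Phi+\delta)\,M^{1+\varepsilon}\quad\text{is a submartingale.}\tag{3}$$
Fix a state with $M>0$, and write $\|a\|^2=\sum_{i\in V}a_i^2$.

*A probe.* Let $h$ be the probability that a trial is a hit. A trial with a pivot is always a hit. So the probe ends on a trial with pivot $i$ with probability
$$\pi_i\sum_{t=0}^{R-1}(1-h)^t\ \ge\ \frac{\pi_i}{h+1/R}\ \ge\ \frac{\pi_i}{\Phi+\delta}.$$
The first inequality uses $(1-h)^R\le1/(1+hR)$, and the second uses Lemma 3(3). In that case the granted block contains $i$. No grant decreases $\Phi$. By Lemma 3(2), the expected increase of $\Phi$ is at least
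$$\sum_{i\in V}\frac{\pi_i}{\Phi+\delta}\cdot\frac{a_i}{4}=\frac{\beta}{8}\cdot\frac{\|a\|^2}{m(\Phi+\delta)}.\tag{4}$$

*A closing.* Suppose $i$ is closed. The outcomes $i\in X$ and $i\notin X$ are equally likely. They change $M$ to $M(1+u)$ and $M(1-u)$, for some $u\in[-1,1]$ depending on $i$. We have
$$\frac{(1+u)^{1+\varepsilon}+(1-u)^{1+\varepsilon}}2\ge1+\frac{\varepsilon u^2}2,\qquad
\left|\frac{(1+u)^{1+\varepsilon}-(1-u)^{1+\varepsilon}}2\right|\le2|u|.$$
Indeed, the first expression has second derivative at least $\varepsilon$, by convexity of $t^{\varepsilon-1}$. The expression inside the absolute value has derivative between 0 and 2, by concavity of $t^\varepsilon$.

Put $\phi_i=\delta+\frac12(\Phi_i^0+\Phi_i^1)$. The new value of $\Phi+\delta$ is $\phi_i\pm a_i/2$. So the expected new value of the process in (3), divided by $M^{1+\varepsilon}$, is at least
$$\phi_i+\frac{\varepsilon\phi_iu^2}{2}-a_i|u|\ \ge\ \phi_i-\frac{a_i^2}{2\varepsilon\phi_i}.$$
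By Lemma 3(1), the $\phi_i$ average to $\Phi+\delta$, and each is at least $(\Phi+\delta)/2$. Averaging over $i$, the expected decrease, in units of $M^{1+\varepsilon}$, is at most
$$\frac1\varepsilon\cdot\frac{\|a\|^2}{m(\Phi+\delta)}.\tag{5}$$

Our parameters satisfy $\rho\beta/8=1/\varepsilon$. Thus $\rho$ times the gain (4) covers the loss (5), which proves (3).

The process is bounded, and the run stops almost surely. Optional stopping, (2) and $M^{1+\varepsilon}\le M$ give
$$\mathbb E\big[(f(Y)+\delta)\,\mathbf 1[X\in E]\big]\ \ge\ \tfrac{63}{64}\,p\,\Pr[X\in E]^{1+\varepsilon}.$$
Since $\eta^\varepsilon\ge p/2$, the acceptance probability conditional on $X\in E$, allowing for aborts, is at least
$$\frac{63p^2}{128}-\frac{p^2}{32}-\frac{p^2}{64}>\frac{p^2}4 .$$
This holds for every $E$ of probability at least $\eta$. Therefore the allocations with acceptance probability below $p^2/4$ have total probability less than $\eta$. ∎

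**Theorem 3 (Same or Known Distributions).** *Let $X$ be exchangeable, or independent with known $\nu$. Let $C\sqrt{n\lambda}\le L\le n$. For every monotone utility, Pivot-Exp yields a $(\kappa+L,\eta)$-successful algorithm that makes*
$$O\Big(p^{-4}\,\frac{n\lambda}{L}\log\frac{n\lambda}{L}\Big)$$
*comparisons.*

*Proof.* Draw $X'$ by Lemma 2. Perform $\lceil12/p^2\rceil$ runs on $X'$, with $s=\lfloor L/5\rfloor$ and with $\eta/20$ in place of $\eta$. Return $Y\setminus X$ for an accepted $Y$. This is an explanation, because $g(X\cup Y)\ge g(Y)>0$.

With probability at least $1-\eta/10$, the set $X'$ is not exceptional in Theorem 2 and $|X'\setminus X|\le\kappa+s$. By Markov's inequality, this event has conditional probability at least $0.9$ for every $X$ outside a set of probability $\eta$. When it occurs, some run is accepted with probability at least $1-e^{-3}$, and $|Y\setminus X|\le\kappa+5s$. The success probability is at least $0.85$. ∎

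### 3.5 Unknown Distributions: the Count-Exp Algorithm

If $\nu$ is unknown, we cannot balance the allocation in advance. The entries that favor $A$ then cause a systematic loss when they are closed. By Lemma 3(3), an entry that can cause a large loss is often a pivot. So we draw more pivots than we can afford to grant, and grant those that recur.

Suppose we know a bound $k\ge\kappa$ with $k>0$. Assume
$$\max\big\{64k/p,\ \sqrt{8n\lambda/p}\big\}\le s\le n/2,$$
and set
$$\beta=s,\qquad\rho=\frac{8\lambda}{ps},\qquad r=\frac{32k(2+\log_2n)}{ps}.$$
Then $\theta^s\le1/2$, $\rho n\le s$ and $r\le1+\frac12\log_2n\le s$.

> **Algorithm 2: One run of Count-Exp**
>
> Give each entry the weight $\omega_i=s/n$. While $m=|V|>2s$, take one of the following steps, with probabilities proportional to $1:\rho:r$.
>
> * *Closing step.* Multiply all weights in $V$ by $1-r/m$, then close an entry.
> * *Plain probe.* Perform one trial and grant its pivot, if there is one.
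> * *Counting probe.* Perform one trial. If it has a pivot $i$, grant $i$ with probability $\min(1,\omega_i)$, and otherwise double $\omega_i$.
>
> Propose $Y=G\cup V$. Abort if more than $16(\rho+r)n/p$ probes are requested, or if $|Y\setminus X|>192s/p$.

**Theorem 4 (Unknown Distributions).** *Let $X$ be independent, with unknown $\nu$ and $\kappa\le k$. Let $C\big(k/p^2+\sqrt{n\lambda/p^3}\big)\le L\le n$. For every monotone utility, Count-Exp yields an $(L,\eta)$-successful algorithm that makes*
$$O\Big(p^{-4}\,\frac nL\,(\lambda+k\log n)\log n\Big)$$
*comparisons.*

*Proof.* Take $s=\lfloor pL/192\rfloor$ and perform $\lceil24/p\rceil$ runs. A probe uses $O(\log n)$ queries, which gives the stated cost.

Fix a family $E$ with $\Pr[X\in E]\ge\eta$. We analyze one run without aborts, conditional on $X\in E$. For a quantity $\xi$ determined by the history before a step, let $[\xi]$ be its expected sum over all closing steps. Step types are chosen independently of the history. So the expected sums of $\xi$ over plain and counting probes are $\rho[\xi]$ and $r[\xi]$.

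Put $b_i=(1/2-\nu_i)_+$ and $d_i=\Pr[i\in X\mid\text{history}]-\nu_i$. By Lemma 3(1), a closing step changes $\Phi$ in expectation by
$$\frac1m\sum_{i\in V}a_i\big(\nu_i+d_i-\tfrac12\big)\ \ge\ -\frac1m\sum_{i\in V}a_i|d_i|-\frac1m\sum_{i\in V}a_ib_i .\tag{6}$$

*The loss from conditioning.* Conditioning on $E$ gives the law of $X$ relative entropy at most $\ln(1/\eta)\le\lambda$ with respect to its original law. The same bound holds for the history of the run. By the chain rule and Pinsker's inequality, $[\|d\|^2/m]\le\lambda/2$.

By Lemma 3, plain probes increase $\Phi$ in expectation by at least $\frac{\rho s}8[\|a\|^2/m]$ in total. We also have
$$\frac{\rho s}8a_i^2-a_i|d_i|\ge-\frac{2d_i^2}{\rho s}.$$
So plain probes and the first term on the right of (6) together contribute at least $-\lambda/(\rho s)=-p/8$.

*The loss from imbalance.* Let $N_i$ be the number of counting probes with pivot $i$. A granted entry is never a pivot again, so all but at most one of these probes double $\omega_i$. Only weights below 1 are doubled, so $\omega_i<2$ at all times. Since $-\log_2(1-t)\le2t$ for $0\le t\le1/2$,
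$$N_i\le2+\log_2n+2r\sum\frac1m ,$$
where the sum is over the closing steps at which $i$ is open. The expectation of this sum is the probability that $i$ is ever closed. Thus $\mathbb EN_i\le2+\log_2n+2r$.

Lemma 3(3) gives $a_i/m=2\pi_i/s$. Hence the total loss from the second term of (6) is
$$\frac2{rs}\sum_ib_i\,\mathbb EN_i\ \le\ \frac{2k(2+\log_2n)}{rs}+\frac{4k}s\ \le\ \frac p8 .$$

*The number of grants.* Call an entry **heavy** at a given step if $a_i>1/s$, and **light** otherwise. Let $\Gamma$ and $\Gamma'$ be the expected numbers of grants that counting probes make to heavy and light entries. Each heavy grant increases $\Phi$ by at least $1/(4s)$. Combining this with (2) and the two loss bounds,
$$1\ \ge\ \mathbb Ef(Y)\ \ge\ \frac p2-\frac p4+\frac{\Gamma}{4s}.\tag{7}$$
So $\Gamma\le4s$.

Let $\Omega=\sum_{i\in V}\omega_i$, which is initially $s$. A counting probe with pivot $i$ adds weight at most $\min(1,\omega_i)$, and this is also its probability of granting $i$. So the expected total weight added is at most $\Gamma+\Gamma'$. The multiplications remove expected total weight $r[\Omega/m]$. Weights are nonnegative, so
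$$r[\Omega/m]\le s+\Gamma+\Gamma'.$$
A light entry has $\pi_i\le1/(2m)$. Therefore
$$\Gamma'\le\tfrac12\,r[\Omega/m]\le\tfrac12(s+\Gamma+\Gamma'),$$
which gives $\Gamma'\le5s$. Plain probes make at most $\rho n\le s$ grants in expectation. Including the last $2s$ open entries, $\mathbb E|Y\setminus X|\le12s$.

*Conclusion.* The expected number of probes is at most $(\rho+r)n$. By Markov's inequality, each of the two reasons to abort has probability at most $p/16$. By (7), the acceptance probability conditional on $X\in E$ is at least $p/8$.

As $E$ was arbitrary, a run is accepted with probability at least $p/8$ for every $X$ outside a set of probability $\eta$. For such $X$, some run is accepted with probability at least $1-e^{-3}$. ∎

A comparison verifies each proposal. So if no bound on $\kappa$ is available, one can try $k=1,2,4,\dots$, at the cost of another logarithmic factor in the number of comparisons.

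### 3.6 From Comparisons to Utility Evaluations

By (1), an exact comparison takes at most $2^{N-1}$ utility evaluations. When there are many owners, we sample coalitions instead.

**Corollary 1 (Any Number of Owners).** *Suppose $U$ takes values in $[0,1]$, and a fair split $Z$ has $\Pr[g(Z)\ge\gamma]\ge2p$ for a known $\gamma>0$. Then Theorems 3 and 4 hold with each comparison replaced by $O(\gamma^{-2}\log(2/p))$ utility evaluations, and with the stronger conclusion $g(X\cup\Delta)>\gamma/2$.*

*Proof.* Put $\zeta=p^2/1000$. To draw a test, sample $\lceil32\gamma^{-2}\ln(1/\zeta)\rceil$ coalitions as in Lemma 1. Let $\varphi(Y)=1$ if the sample mean of the difference in (1) is at least $3\gamma/4$. For every fixed sample, $\varphi$ is nondecreasing.

By Hoeffding's inequality, $f\ge1-\zeta$ wherever $g\ge\gamma$, and $f\le\zeta$ wherever $g\le\gamma/2$. The first fact gives $\mathbb Ef(Z)\ge p$, so both acceptance analyses apply. By the second, the probability that any run accepts a proposal with $g(Y)\le\gamma/2$ is less than $0.03$. The success probability remains above $2/3$. ∎

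## 4 Lower Bounds

Both constructions have two owners and a utility with values in $\{0,1\}$. A comparison then costs two evaluations, and every lead has margin 1. So the bounds apply to comparisons and to utility evaluations alike.

### 4.1 Same Distribution

**Theorem 5 (Fair Splits).** *Let $e^{-n/10}\le\eta\le10^{-4}$, $\Lambda=\ln(1/\eta)$ and $1\le L\le n/8000$. Suppose an algorithm makes at most $Q$ evaluations or comparisons, and is $(L,\eta)$-successful on fair splits for every monotone $\{0,1\}$-valued utility without ties. Then*
$$L\ge\sqrt{n\Lambda/40}\qquad\text{and}\qquad Q\ge\frac{n\Lambda}{2000L}.$$

*Proof.* For an integer $d\ge\Lambda/4$, put $h=\lceil16d^2/\Lambda\rceil\ge4d$. Take a set $H\subseteq P$ of size $2h+1\le40d^2/\Lambda$, and let $U(Y)=\mathbf 1[\,|Y\cap H|>h\,]$. Let $E_H$ be the event $|X\cap H|\le h-d$.

For integers $0\le d\le h/4$, we have $\Pr[\mathrm{Bin}(2h,\frac12)\le h-d]\ge\frac1{15}e^{-8d^2/h}$ [5, Proposition 7.3.2]. Hence $\Pr[E_H]\ge\sqrt\eta/30\ge3\eta$. Conditional on $E_H$, the algorithm therefore succeeds with probability at least $4/9$. On $E_H$, owner $A$ leads, and every explanation contains more than $d$ entries of $H$.

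First take $d=\lfloor\sqrt{n\Lambda/40}\rfloor$. Then $d\ge\Lambda/4$ and $2h+1\le n$. So $L\ge d+1$, which proves the first claim.

Next take $d=\lfloor n\Lambda/(1000L)\rfloor\ge\Lambda/4$. The first claim ensures that $2h+1\le n$. Choose $H$ uniformly and condition on $E_H$. This event is decreasing in $X$. By the Harris and Hoeffding inequalities, $|X|>3n/4$ has conditional probability at most $e^{-n/8}$.

Fix $X$ with $|X|\le3n/4$, the number $|X\cap H|$, and the algorithm's coins. The set $H\setminus X$ is then a uniform subset of $P\setminus X$ of a given size. A fixed $\Delta\subseteq P\setminus X$ of size at most $L$ contains $d$ entries of $H$ with probability at most
$$\binom Ld\Big(\frac{4|H|}n\Big)^d\le\Big(\frac{160\,e\,Ld}{n\Lambda}\Big)^d\le2^{-d}.$$
Every answer is one bit, so the algorithm has at most $2^Q$ possible outputs. Thus $4/9\le2^{Q-d}+e^{-n/8}$, and $Q\ge d-2\ge n\Lambda/(2000L)$. ∎

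### 4.2 Unknown Distributions

**Theorem 6 (The Cost of Not Knowing $\nu$).** *Let $n$ be sufficiently large and $\sqrt n\ln n\le k\le L\le n/768$. Suppose an algorithm is not given $\nu$ and is $(L,1/10)$-successful for all monotone $\{0,1\}$-valued utilities with $p\ge1/4$ and all independent models with $\kappa\le k$. Then it makes $\Omega\big(nk/(L\log n)\big)$ evaluations in the worst case.*

*Proof.* We construct a random instance in which every small explanation contains many entries of a hidden set $K$. We then bound how many of them $Q$ evaluations can find.

*The instance.* Fix an entry $i_0$, and put
$$\alpha=\frac{k}{n-1},\qquad q=\frac{k}{64L},\qquad J=\Big\lceil\frac{6\ln n}q\Big\rceil.$$
Put each entry other than $i_0$ into $K$ independently with probability $\alpha$. Set $\nu_i=0$ on $K$ and $\nu_i=1/2$ elsewhere, so that $\kappa=|K|/2$.

Given $K$, draw sets $H_1,\dots,H_J\subseteq P-i_0$ independently of $X$. Each contains each entry independently, with probability $1/2$ if the entry is in $K$ and $q$ otherwise.

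Let $\sigma_j(Y)=|Y\cap H_j|-|H_j|/2$. Say that $Y$ **passes check $j$** if $\sigma_j(Y)\ge-k/8$. Let $U(Y)=1$ exactly when $i_0\in Y$ and $Y$ passes every check. This utility is monotone. Since $k\ge\sqrt n\ln n$, Hoeffding's inequality shows that a fair split passes all checks with probability $1-o(1)$, for any sets $H_j$. So we may take $p=1/4$.

*Explanations must meet $K$.* With probability $1-o(1)$, the following three facts hold.

* $|K|\le2k$, so $\kappa\le k$.
* Every entry outside $K$ lies in at most $2qJ$ of the sets $H_j$.
* $\sigma_j(X)\le-3k/16$ for every $j$.

The first two follow from Chernoff bounds. The third follows from Hoeffding's inequality, since $\sigma_j(X)$ is a sum of $n-1$ independent terms in $[-\frac12,\frac12]$ with total mean $-k/4$.

Suppose these facts hold and $i_0\notin X$. Then $A$ leads, and any explanation has $|\Delta\cap H_j|\ge k/16$ for every $j$. If $|\Delta|\le L$, averaging over $j$ gives
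$$|\Delta\cap K|\ge k/16-2qL=k/32.$$
The algorithm succeeds in this situation with probability at least $\frac23(\frac12-\frac1{10})-o(1)\ge\frac14$. Therefore
$$\mathbb E|\Delta\cap K|\ge k/128.\tag{8}$$
We may assume that its output always satisfies $\Delta\subseteq P\setminus X$ and $|\Delta|\le L$.

*Evaluations reveal little about $K$.* Fix $X$ and the algorithm's coins. We strengthen the oracle so that it reports the first failed check, or that there is none. The transcript $\Pi$ takes at most $(J+1)^Q$ values. Each value corresponds to a product event $\{H_1\in\mathcal R_1,\dots,H_J\in\mathcal R_J\}$.

Write $\Pr_K$ for the law given $K$. Below, $i$ ranges over $P\setminus(X\cup K\cup\{i_0\})$. Put $q_{ij}=\Pr_K[i\in H_j\mid\Pi]$, and let $\mathrm{kl}$ denote binary relative entropy. The membership bits are independent given $K$, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$:
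$$\sum_{i,j}\mathbb E_K\,\mathrm{kl}(q_{ij}\,\|\,q)\le Q\ln(J+1).\tag{9}$$

By the product structure, the likelihood ratio of the transcript under $K+i$ against $K$ is $\prod_j\chi(q_{ij})$, where
$$\chi(t)=\frac t{2q}+\frac{1-t}{2(1-q)}.$$
Let $D(t)=\chi(t)-1-\ln\chi(t)$. We have $0\le\chi'\le1/(2q)$ and $\chi(t)\ge\max\{t/(2q),1/2\}$. Hence
$$D''(t)=\frac{\chi'^2}{\chi(t)^2}\le\frac1{qt}.$$
The second derivative of $\mathrm{kl}(t\|q)$ is at least $1/t$. Both functions vanish at $t=q$, as do their first derivatives. So $D(t)\le\mathrm{kl}(t\|q)/q$.

Since $\mathbb E_K\chi(q_{ij})=1$, the relative entropy of the law of $\Pi$ under $K$ with respect to its law under $K+i$ equals $\sum_j\mathbb E_KD(q_{ij})$. By (9), these relative entropies sum over $i$ to at most $Q\ln(J+1)/q$. The Pinsker and Cauchy–Schwarz inequalities now give
$$\sum_i\Pr\nolimits_{K+i}[i\in\Delta]\le L+\sqrt{\frac{nQ\ln(J+1)}{2q}}.$$

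Given $X$, the entries outside $X\cup\{i_0\}$ belong to $K$ independently, with odds $2\alpha/(1-\alpha)\le3k/n$. Consequently,
$$\mathbb E|\Delta\cap K|=\frac{2\alpha}{1-\alpha}\,\mathbb E\sum_i\Pr\nolimits_{K+i}[i\in\Delta]\le3k\left(\frac Ln+\sqrt{\frac{Q\ln(J+1)}{2qn}}\right).$$
Comparing this with (8) and using $L\le n/768$, we get $Q=\Omega\big(qn/\ln(J+1)\big)=\Omega\big(nk/(L\log n)\big)$. ∎

If $\nu$ is revealed, Theorem 3 handles these same instances with $\kappa+O(\sqrt n)$ transfers and $O(\sqrt n\log n)$ comparisons. For explanations of size $O(k)$, knowing the distributions therefore saves a nearly quadratic number of comparisons.

## 5 Related Work

The problem, the monotone model and the differential formula come from Si and Pei [1]. Other work on the stability of data values varies the utility, either by noise [6] or by design [7]. We keep the utility fixed and move the data.

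The closest algorithmic work is on **computational concentration of measure**. Building on [8, 9], Etesami, Mahloujifar and Mahmoody [10] move a random point of a product space into any set of measure $p$. They change $O(\sqrt{n\lambda})$ coordinates in time $\mathrm{poly}(n/(p\eta))$. Beigi et al. [11] extend this line to optimal transport. Together with Lemmas 1 and 2, the result of [10] already gives a polynomial-time algorithm when $\nu$ is known. That algorithm estimates conditional probabilities at each of the $n$ coordinates. We take from it the idea of revealing coordinates while tracking the probability of success. To our knowledge, the $\tilde O(\sqrt n)$ query bound for monotone sets, its optimality, and the bounds for unknown $\nu$ are new. Theorem 1 itself is a direct application of classical concentration.

For monotone classifiers, Blanc, Koch, Lange and Tan [12] find an optimal counterfactual with $\mathrm{sens}^{O(\mathrm{opt})}\log n$ queries, where $\mathrm{sens}$ is the sensitivity. They show that this exponential dependence is necessary. Gupta and Manoj [13] use bisection to find certificates. Their bounds scale with certificate complexity, which is already linear in $n$ for the majority function.

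Several of our tools have known origins. Pivots of random orders are due to Shapley and Shubik [14]. Ron et al. [15] use random monotone paths to estimate total influence. The exponent $1+\varepsilon$ in (3) is modeled on reverse hypercontractivity [16]. The proof of Theorem 4 uses Marton's entropy argument [17] and weight doubling in the style of Clarkson [18]. The information argument in Theorem 6 follows the approach of lower bounds for distributed estimation [19].

## 6 Limitations and Extensions

Our guarantees concern sampled allocations. The sizes are optimal over the class of monotone utilities, but a particular instance may have a much smaller explanation than the one we return. The proofs need exact monotonicity, which the test accuracy of a trained model may violate. With many owners, the cost includes the factor $\gamma^{-2}$, which is large when typical leads are small. We have not optimized the constants or the dependence on $p$, and we report no experiments. The logarithmic gaps in Table 1 remain open.

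Theorem 2 uses only monotonicity, so it applies beyond the Shapley value. Formula (1) holds for every semivalue, including the Banzhaf value, with a different distribution of $S$. All our upper bounds therefore carry over. Theorem 2 also yields sparse counterfactuals for monotone classifiers.

**Corollary 2 (Monotone Classifiers).** *Let $F$ be a monotone Boolean function on a product of $n$ finite totally ordered sets. Let $\mu$ be a product distribution that can be sampled, with $\mu(F=1)\ge p$. For every input $x$ outside a set of measure $\eta$, one can find with probability at least $2/3$ a point $y$ with $F(y)=1$ that differs from $x$ in $O(\sqrt{n\lambda})$ features. This takes $\mathrm{poly}(1/(p\eta))\cdot\sqrt n\log n$ queries.*

*Proof.* Draw $x'\sim\mu$. The points that take each feature from $x$ or $x'$ form a cube on which $F$ is monotone. Let $\bar F(x,x')$ be its mean on this cube. Given the unordered pairs $\{x_i,x_i'\}$, the position of $x$ in the cube is uniform, if we break ties by fair coins.

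The average of $\bar F(x,x')$ over $x'$ is $\mathsf TF(x)$, where $\mathsf T$ resamples each feature with probability $1/2$. Reverse hypercontractivity on product spaces [16] gives $\mathbb E[\mathbf 1_E\,\mathsf TF]\ge(\mu(E)\,p)^4$ for every set $E$. Put $p'=p^4\eta^3/16$. It follows that $\mathsf TF(x)\ge2p'$ outside a set of measure $\eta/2$. For such $x$, we have $\Pr_{x'}[\bar F(x,x')\ge p']\ge p'$.

Apply Theorem 2 to the cube, with parameters $p'$ and $\eta p'/4$ and the smallest admissible $s$. If no $s$ is admissible, then $n=O(\sqrt{n\lambda})$ and we propose the top of the cube. Consider the event that $\bar F\ge p'$ but the position of $x$ is exceptional. By Markov's inequality, it has conditional probability at most $p'/2$ outside another set of inputs of measure $\eta/2$. For the remaining $x$, an attempt succeeds with probability at least $p'^3/8$. Repeat it $O(p'^{-3})$ times with fresh $x'$. ∎

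## 7 Conclusion

For sampled data and any monotone utility whose ties are not overwhelmingly likely, $\kappa+O(\sqrt n)$ transfers reverse the Shapley ranking of two owners. Finding an explanation of that size takes $\tilde\Theta(\sqrt n)$ comparisons when the distributions are equal or known. When they are unknown, coming within a constant factor of that size takes $\tilde\Theta(n)$ comparisons in the worst case. Natural next questions are whether approximate monotonicity is enough, and what it costs to change the ranking of several owners at once.
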